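\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Simple Regret Proof for Online Service Caching and Routing at the Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the regret guarantee of OCR, the online algorithm of Fan, Hou, Mai, and Benmohamed for deciding which services an edge server hosts and which requests it processes. The known proof of its $O(\sqrt{T})$ regret combines KKT conditions, a sensitivity theorem, a regret theorem for lazy gradient descent, and a separate Euclidean estimate of the installation cost. We give a self-contained proof that invokes none of these. It rests on one observation: the cached fraction of a service never rises by more than that service's own gradient step. This inequality bounds both the latency lost by not knowing the arrivals and the installation cost. The algorithm is unchanged, no assumption is added, and the resulting bound no longer depends on the number of services.
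\end{abstract}

\section{Introduction}

An edge server can answer mobile users much faster than a distant data center, but only for the services that it has installed. Operating such a server raises three difficulties. First, its storage is small and each installation has a price. Second, it slows down under load, so some requests are better forwarded even when their service is cached. Third, the cache must be chosen before the demand is known.

Fan \textit{et al.} \cite{fan} handle all three with their Online service Caching and Routing algorithm (OCR). Their main result \cite[Theorem~2]{fan} is that its regret over $T$ time slots, including installation costs, is $O(\sqrt{T})$. They obtain a subgradient of the optimal latency from the KKT conditions and sensitivity analysis \cite[\S 5.6]{boyd}, apply the regret theorem for lazy gradient descent \cite[Corollary~2.17]{shalev}, and then estimate the installation cost through the nonexpansiveness of projections and a comparison of norms.

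Other studies cover parts of this problem. For example, Andrew \textit{et al.} \cite{andrew} bound the regret of gradient descent with switching costs, and Mhaisen and Iosifidis \cite{mhaisen} do so for a family of methods that includes the lazy one. These analyses are designed for general convex losses and do not use the structure of a cache. Closer to our argument, Si Salem \textit{et al.} \cite{salem} observe that non-lazy gradient caching never increases the stored fraction of an unrequested file, and Carra and Neglia \cite{carra} implement its projection as a uniform removal of excess. These two papers have linear costs and no routing stage. The later work of Fan \textit{et al.} \cite{fan2} studies dynamic regret for a different algorithm, without computation latency.

In this paper, we prove the theorem of \cite{fan} from a tangent-line inequality and the definition of a nearest point. The idea is to compare successive caches coordinate by coordinate. OCR only ever adds nonnegative vectors to its internal state, and projection onto the set of feasible caches cannot amplify such an increase in any coordinate. Both sources of regret are then bounded in the same line.

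The ingredients have precedents. The projection inequality is a comparative statics result in the spirit of Granot and Veinott \cite{granot}, and we prove it by the exchange step familiar from discrete convex analysis \cite{murota}. Our potential comes from Zinkevich's analysis of lazy projection \cite{zinkevich}, and its one-step estimate is the be-the-leader argument of Kalai and Vempala \cite{kalai}. Our contribution is to notice that the coordinatewise inequality is the only stability property that OCR needs. No cited result is used in the proofs.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:alg} states the algorithm and gives the complete proof. Section~\ref{sec:compare} compares it with earlier analyses, and Section~\ref{sec:conclusion} closes the paper.

\section{System Model}
\label{sec:model}

\subsection{Service Caching and Processing}

We work in the fractional model for which the theorem of \cite{fan} is stated. There are $N$ services, $T$ time slots, and storage for $Z$ services. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

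Before slot $t$, the server selects a cache $X_t=[x_{1,t},\dots,x_{N,t}]$ from
\[
\D:=\Big\{X\in[0,1]^N : \sum_n x_n\le Z\Big\}.
\]
It then sees arbitrary arrival rates $\lambda_{n,t}\ge0$ with $\sum_n\lambda_{n,t}\le W$. Finally, it selects a routing $Y_t$ with $0\le Y_t\le X_t$, where $y_{n,t}$ is the share of the requests for service $n$ that it processes itself.

\subsection{Cost and Problem Formulation}

A forwarded request for service $n$ has latency $d_n$, and the services are numbered so that $d_1\ge\dots\ge d_N\ge0$. A request processed under load $s$ has latency $C(s)$, where $C$ is nonnegative, increasing, convex, and differentiable. A routing $Y$ thus creates the load $s_t(Y):=\sum_n\lambda_{n,t}y_n$ and the total latency
\[
L_t(Y):=s_t(Y)\,C(s_t(Y))+\sum_n\lambda_{n,t}(1-y_n)d_n .
\]
Changing the cache costs $\beta\|X_t-X_{t-1}\|_+$, where $\beta\ge0$ and $\|V\|_+:=\sum_n\max\{v_n,0\}$.

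As a benchmark, fix any static cache $X^o\in\D$ and any routings $0\le Y_t^o\le X^o$, all chosen in hindsight. The offline policy of \cite{fan} is one such choice. The regret is
\[
Reg:=\sum_{t=1}^T\big(L_t(Y_t)-L_t(Y_t^o)+\beta\|X_t-X_{t-1}\|_+\big).
\]
The initial caches $X_0,X_1\in\D$ are arbitrary. We write $B:=Wd_1$.

\section{Online Algorithm}
\label{sec:alg}

In each slot, OCR routes the current requests and then updates the cache. We treat the two stages in this order.

\subsection{Optimal Routing}

The derivative of $sC(s)$ is $C(s)+sC'(s)$, which is nonnegative, nondecreasing, and continuous. Let $J_t(Y)$ be its value at $s=s_t(Y)$, that is, the marginal latency of local processing. Algorithm~\ref{alg:routing}, due to \cite{fan}, admits services in order for as long as this is below their forwarding latency. Its output $\nu_t$ is the vector called $-\nabla G_t(X_t)$ in \cite{fan}.

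\begin{algorithm}
\caption{\texttt{ServiceRouting} \cite{fan}}
\label{alg:routing}
\begin{algorithmic}[1]
\STATE $Y_t\leftarrow0$
\FOR{$n=1,\dots,N$}
\IF{$J_t(Y_t)<d_n$}
\STATE $y_{n,t}\leftarrow x_{n,t}$
\IF{$J_t(Y_t)>d_n$}
\STATE lower $y_{n,t}$ within $[0,x_{n,t}]$ so that $J_t(Y_t)=d_n$
\ENDIF
\ENDIF
\ENDFOR
\STATE $\nu_{n,t}\leftarrow\lambda_{n,t}\max\{d_n-J_t(Y_t),0\}$ for all $n$
\RETURN $Y_t,\nu_t$
\end{algorithmic}
\end{algorithm}

Since $J_t\ge0$, the output satisfies
\begin{equation}
\nu_t\ge0,\qquad \sum_n\nu_{n,t}\le B. \label{eq:nu}
\end{equation}

\begin{theorem}\label{thm:routing}
Whenever $0\le Y\le X$,
\[
L_t(Y_t)-L_t(Y)\le\ip{\nu_t}{X-X_t}.
\]
In particular, taking $X=X_t$, the routing $Y_t$ is optimal.
\end{theorem}

\begin{IEEEproof}
Let $p$ be the final value of $J_t(Y_t)$. If $y_{n,t}<x_{n,t}$, then iteration $n$ ended with $J_t\ge d_n$. Later iterations only add load, so $p\ge d_n$. If $y_{n,t}>0$, let $m\ge n$ be the last index with $y_{m,t}>0$. Iteration $m$ ended with $J_t\le d_m$ and no load was added afterwards, so $p\le d_m\le d_n$.

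Thus $y_{n,t}=x_{n,t}$ when $d_n>p$, and $y_{n,t}=0$ when $d_n<p$. In all cases, $\lambda_{n,t}(d_n-p)y_{n,t}=\nu_{n,t}x_{n,t}$, while $\lambda_{n,t}(d_n-p)y_n\le\nu_{n,t}x_n$. The convex function $sC(s)$ lies above its tangent at $s_t(Y_t)$, whose slope is $p$. Hence
\begin{align*}
L_t(Y_t)-L_t(Y)&\le\sum_n\lambda_{n,t}(d_n-p)(y_n-y_{n,t})\\
&\le\ip{\nu_t}{X-X_t},
\end{align*}
as claimed.
\end{IEEEproof}

\subsection{Online Service Caching}

Let $\Pi(u)$ be the point of $\D$ nearest to $u$. OCR accumulates the vectors $\nu_t$, scales their sum by a step size $\eta>0$, and projects it, as shown in Algorithm~\ref{alg:ocr}. Our $u_t$ is $\eta\theta_t$ in the notation of \cite{fan}.

\begin{algorithm}
\caption{OCR \cite{fan}}
\label{alg:ocr}
\begin{algorithmic}[1]
\STATE $u_1\leftarrow0$
\FOR{$t=1,\dots,T$}
\STATE obtain $Y_t,\nu_t$ from Algorithm~\ref{alg:routing}
\STATE $u_{t+1}\leftarrow u_t+\eta\nu_t$, \quad $X_{t+1}\leftarrow\Pi(u_{t+1})$
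\ENDFOR
\end{algorithmic}
\end{algorithm}

The key fact is that $\Pi$ does not amplify a nonnegative increment in any coordinate.

\begin{lemma}\label{lem:proj}
If $v\ge0$, then $\Pi(u+v)\le\Pi(u)+v$.
\end{lemma}

\begin{IEEEproof}
Put $a=\Pi(u)$, $b=\Pi(u+v)$, and $w=b-a-v$. Suppose that $w_n>0$ for some $n$, so that $b_n>a_n$. Let $e_1,\dots,e_N$ be the unit vectors. If some $m$ has $b_m<a_m$, then $w_m<0$ and we set $h=e_n-e_m$. Otherwise $a\le b$ and we set $h=e_n$. Either way, $\ip{w}{h}>0$.

For small $\epsilon>0$, the points $a+\epsilon h$ and $b-\epsilon h$ belong to $\D$, because their coordinates and their coordinate sums lie between those of $a$ and $b$. Substituting them for $a$ and $b$ changes $\|u-a\|^2+\|u+v-b\|^2$ by
\[
-2\epsilon\ip{w}{h}+2\epsilon^2\|h\|^2,
\]
which is negative for small $\epsilon$. This is impossible, since $a$ and $b$ are nearest points.
\end{IEEEproof}

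We can now prove the main theorem.

\begin{theorem}\label{thm:regret}
For every arrival sequence and every $\eta>0$,
\[
Reg(OCR)\le\frac{Z}{2\eta}+\eta TB(B+\beta)+\beta Z.
\]
In particular, $\eta=\Theta(1/\sqrt{T})$ gives $Reg(OCR)=O(\sqrt{T})$.
\end{theorem}

\begin{IEEEproof}
We have $\Pi(u_t)=X_t$ for $t\ge2$, and $\Pi(u_1)=0\le X_1$. Lemma~\ref{lem:proj} therefore gives, for all $t\ge1$,
\begin{equation}
X_{t+1}-X_t\le\eta\nu_t. \label{eq:step}
\end{equation}
Define $\Phi_t:=\|u_t-X^o\|^2-\|u_t-\Pi(u_t)\|^2$, so that $\Phi_1=\|X^o\|^2\le Z$. Neither $X^o$ nor $X_{t+1}$ is nearer to $u_t$ than $\Pi(u_t)$ is. Hence $\Phi_t\ge0$ and
\begin{align}
\Phi_t&\ge\|u_t-X^o\|^2-\|u_t-X_{t+1}\|^2\nonumber\\
&=\Phi_{t+1}+2\eta\ip{\nu_t}{X^o-X_{t+1}}, \label{eq:pot}
\end{align}
where the equality follows by substituting $u_t=u_{t+1}-\eta\nu_t$. Using Theorem~\ref{thm:routing} with \eqref{eq:step}, and then \eqref{eq:pot} with \eqref{eq:nu}, we get
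\begin{align*}
&L_t(Y_t)-L_t(Y_t^o)+\beta\|X_{t+1}-X_t\|_+\\
&\qquad\le\ip{\nu_t}{X^o-X_{t+1}}+\sum_n(\nu_{n,t}+\beta)\,\eta\nu_{n,t}\\
&\qquad\le\frac{\Phi_t-\Phi_{t+1}}{2\eta}+\eta B(B+\beta).
\end{align*}
Sum over $t=1,\dots,T$, discard $\beta\|X_{T+1}-X_T\|_+\ge0$, and add the initial cost $\beta\|X_1-X_0\|_+\le\beta Z$.
\end{IEEEproof}

The step size is written as $\eta=O(1/\sqrt{T})$ in \cite{fan}. This must be read as $\Theta(1/\sqrt{T})$, because a much smaller step leaves the cache almost empty. For instance, take $N=Z=W=\lambda_{1,t}=1$, $d_1=3$, $C(s)=s$, $X_1=0$, and $\eta=T^{-2}$. Then $y_{1,t}\le3/T$ by \eqref{eq:step}, and $L_t(y)-L_t(1)=(1-y)(2-y)\ge1-y$, so the regret is at least $T-3$.

\section{Comparison with Earlier Analyses}
\label{sec:compare}

The proof in \cite{fan} leaves the check of the KKT conditions to the reader and delegates its main steps to general theorems. Section~\ref{sec:alg} contains every step, and it simplifies the argument in three ways.

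First, the optimal latency as a function of the cache, $G_t$ in \cite{fan}, never appears. We therefore need neither its convexity nor the duality theory that identifies its subgradients. One tangent line compares the two routings directly.

Second, the general regret theorem and the separate movement estimate are replaced by one calculation. General analyses of lazy gradient descent \cite{shalev,mhaisen} recast it as regularized leader-following, control its regret through strong convexity, and control its movement in norm. Here, both the latency lost by using $X_t$ in place of $X_{t+1}$ and the installation cost are charged only to coordinates that increase, at the rates $\nu_{n,t}$ and $\beta$. The one-sided bound \eqref{eq:step} thus pays for both.

Third, there is no conversion between norms. That conversion leads in \cite{fan} to an installation bound of $\sqrt{N}\beta\eta B$ per slot, whereas \eqref{eq:step} gives $\beta\eta B$. With $\eta=\sqrt{Z/(2TB(B+\beta))}$, Theorem~\ref{thm:regret} becomes
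\[
Reg(OCR)\le\sqrt{2ZB(B+\beta)T}+\beta Z,
\]
whatever the number of services.

\section{Conclusion}
\label{sec:conclusion}

This paper gives an elementary proof that OCR has $O(\sqrt{T})$ regret against every static cache under arbitrary arrivals. A tangent line handles routing, an exchange between two coordinates limits the growth of each cached fraction, and a telescoping sum bounds latency and installation costs together. The argument also removes the factor $\sqrt{N}$ from the earlier bound. Like the theorem it reproves, it concerns fractional caching; the randomized rounding of \cite{fan} is a separate result and plays no part in it.

\end{document}
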